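# Object extraction by a birth-and-death dynamics without cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a bounded, finite-range energy over configurations of objects in an image, with $q$ possible marks per pixel. We construct a random birth map, independent of the image, which prescribes where objects are born and tested for death, and with what intensity. Under this map, single-object steps at one fixed temperature bring the expected energy within $\varepsilon$ per pixel of its global minimum in $\exp O(\varepsilon^{-1}\log^2(1/\varepsilon)\log(q+1))$ sweeps, whatever the size of the image. For $q=1$, a time-homogeneous process on partially opaque objects achieves the same with $\log^4$ in place of $\log^2$.

In contrast, when $q$ is a suitable power of $1/\varepsilon$, the homogeneous dynamics needs time $\exp(c\,\varepsilon^{-2}\log(1/\varepsilon))$ for some energy, under every monotone cooling schedule. Under the Gap Exponential Time Hypothesis, no algorithm that is polynomial in the image size improves on the power $\varepsilon^{-1}$. The constructions extend to higher dimensions and to planar graphs of bounded degree.

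**Key-words:** object extraction, birth-and-death dynamics, simulated annealing, birth map, approximation scheme

## 1 Introduction

We study how fast a birth-and-death dynamics can minimize the energy of a configuration of objects in a large image.

Descombes, Minlos and Zhizhina [1] introduced such a dynamics for object extraction and proved that it converges to the global minima in an iterated limit. They left open the relation between the time $t$ and the inverse temperature $\beta$. Their implementation also uses a non-homogeneous *birth map*, which they found to affect the speed of convergence. We show that a birth map which also selects the objects tested for death can replace cooling altogether, even though it ignores the image.

The classical annealing theorems [2, 3, 4, 5], and their version for object processes [6], give logarithmic schedules with constants that depend on the landscape. In the worst case these constants grow with the image. Spectral gaps independent of the volume are known in high-temperature or low-activity regimes [7, 8]. For a large image it is natural to ask for an error $\varepsilon$ *per pixel*, in a number of sweeps independent of the size.

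A heuristic indicates the price of cooling. Resolving energy differences of $\varepsilon$ per pixel requires $\beta\approx1/\varepsilon$. Replacing a pattern by a slightly better one requires a droplet of perimeter $1/\varepsilon$, which takes time $e^{\beta/\varepsilon}\approx e^{1/\varepsilon^2}$ to appear. Dynamic programming along separators costs only $e^{O(1/\varepsilon)}$ per pixel [9, 10], and Marx [11] showed that this is essentially optimal for several planar problems. However, it stores and compares partial solutions. The local method of [12] likewise solves whole blocks exactly.

We close this gap, up to logarithms in the exponent, with dynamics whose only image-dependent memory is the current configuration. For planar images our results are the following.

1) There is an explicit random birth map, independent of the energy, under which single-object steps at a fixed $\beta$ reach error $\varepsilon$ per pixel from every initial configuration. The number $N$ of sweeps satisfies $\log N=O(\varepsilon^{-1}\log^2(1/\varepsilon)\log(q+1))$ (Main theorem). The relation between time and temperature is $\log N=O(\beta\log\beta)$, uniformly in the image size.

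2) For unmarked objects and finite energies, static maps suffice if objects may fade in and out gradually (Theorem 3).

3) With homogeneous rates, the worst-case time is at least $\exp(c\,\varepsilon^{-2})$. We prove this for every monotone schedule when $q\ge\varepsilon^{-7}$, and for every constant temperature when $q=1$ (Theorem 4).

4) Under the Gap Exponential Time Hypothesis, no algorithm achieves error $\varepsilon$ per pixel in time $e^{o(1/\varepsilon)}$ times a polynomial in the image size (Theorem 5).

The contribution lies in 1) and 2). Results 3) and 4) serve as benchmarks, and 4) adapts the reduction of [11].

The construction cuts the image by a dyadic family of lines. Lines of spacing $2^j$ evolve slowly, at effective temperature $2^j/\beta$. They cover a fraction $2^{-j}$ of the image, so each scale contributes an error of order $1/\beta$. A segment of length $2^j$ has barriers of order $2^j$, so each scale costs a factor $e^{O(\beta)}$ in time. The difficulty is to make a hot line respond to the *free energy* of the colder regions it bounds, which no single step can evaluate. We achieve this by holding a heavy-tailed birth intensity fixed while those regions relax.

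Several ingredients come from elsewhere. The dissection is that of Lipton and Tarjan [9]. Measures with several temperatures and separated time scales are known in statistical physics [13, 14], and convergence to them is proved for Langevin dynamics in [15]. Identity (7) below is a case of the self-decomposability of the logistic law, used in nested logit models [16]. We know of no earlier use of these ideas to obtain result 1) or 2).

## 2 Description of the model

### 2.1 Configuration space

Let $V$ be a finite graph of *sites*, with degrees at most $\Delta\ge1$, and let $M$ be a set of $q\ge1$ marks. An *object* is a pair $x=(p,m)\in V\times M$. A *configuration* $\gamma$ is a set of objects with at most one object at each site.

We assume that $V$ has a *dissection* of dimension $d\ge2$ and constant $A\ge1$. This is a partition $V=V_0\cup V_1\cup\cdots$ into *levels* with the two properties below. We call the connected components of $V_{\le j}=V_0\cup\dots\cup V_j$ the *$j$-cells*.

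- **(D1)** $|V_j|\le A2^{-j}|V|$.
- **(D2)** Every $j$-cell has at most $A2^{dj}$ sites, of which at most $A2^{(d-1)j}$ have level $j$.

*Images.* Let $V=\prod_{i\le d}\{1,\dots,n_i\}$, with two sites adjacent when their sup-distance is at most an integer $\rho$. The level of $p$ is the largest $j$ such that $2^j$ divides one of the numbers $\lceil p_i/\rho\rceil$. Then $|V_j|\le d2^{-j}|V|$. A $j$-cell lies in a box of side $2^{j+1}\rho$, and its sites of level $j$ lie in $d$ slabs of width $\rho$. So $A$ depends only on $d$ and $\rho$.

*Planar graphs.* A planar graph with $n$ vertices can be split into components of size at most $2n/3$ by removing at most $\sqrt{8n}$ vertices [9]. Proceed by decreasing $j$. A bounded number of applications splits each component of size in $(4^{j-1},4^j]$ into components of size at most $4^{j-1}$, by removing $O(2^j)$ sites. The removed sites form $V_j$, and the final singletons form $V_0$. This is a dissection with $d=2$ and an absolute constant $A$.

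Throughout, $C$ and $c$ are positive constants depending only on $d,A,\Delta$, unless stated otherwise.

### 2.2 Energy function

The energy has the form
$$H(\gamma)=\sum_{p\in V}h_p(\gamma),\qquad h_p(\gamma)\in[-1,1]\cup\{+\infty\}. \tag{1}$$
The term $h_p$ depends only on the objects in a set $Q_p\ni p$ of mutually adjacent sites. Infinite values encode hard constraints. We assume that $h_p(\emptyset)$ is finite, and that a finite $h_p$ stays finite when objects are deleted. The terms are otherwise arbitrary, and they contain the data.

We put $H=\infty$ on sets with two objects at one site, and call $\gamma$ *admissible* if $H(\gamma)<\infty$. Each site belongs to at most $\Delta+1$ of the sets $Q_p$. Hence, for admissible $\gamma$,
$$E(x,\gamma):=H(\gamma\cup x)-H(\gamma\setminus x)\in[-b,b]\cup\{\infty\},\qquad b=2(\Delta+1).$$

### 2.3 Dynamics driven by a birth map

Fix $\beta>0$ and put $g(u)=u/(1+u)$. For $z>0$, the *step* $(x,z)$ adds the object $x$ if it is absent, and then kills it with probability
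$$\frac{\delta a}{1+\delta a},\qquad a=e^{\beta E(x,\gamma)},\quad \delta=1/z .$$
This is the death probability of [1]. After the step, $x$ is present with probability $g(ze^{-\beta E(x,\gamma)})$, and the configuration is admissible.

A *sweep* is a family of steps at distinct, pairwise non-adjacent sites. A *birth map* is a random sequence of sweeps drawn in advance, without access to $H$ or to the configuration. Unlike in [1], an object is tested for death only when the map selects it.

The continuous-time analogue uses two maps $B_t(x),D_t(x)\in[0,1]$. An object $x$ is born at rate $B_t(x)$, provided the result is admissible, and dies at rate $D_t(x)e^{\beta E(x,\gamma)}$. Constant maps give the lattice form of the process of [1].

To imitate a step $(x,z)$, hold $(B_t(x),D_t(x))=(z,1)/(1+z)$ and keep the maps at zero for the other objects at that site and at adjacent sites. The indicator of $x$ is then a two-state chain with the required equilibrium and with total rate at least $e^{-\beta b}$. Therefore
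$$\text{in time }\Lambda e^{\beta b},\text{ each step of a sweep is imitated with error at most }e^{-\Lambda}. \tag{2}$$
Errors and distances between laws are always in total variation.

## 3 A measure with several temperatures

Put $\beta_j=2^{-j}\beta$. We define effective energies $H_j$ on configurations in $V_{\ge j}$ by $H_0=H$ and
$$H_{j+1}(\eta)=-\frac1{\beta_j}\log\sum_{\xi\text{ on }V_j}e^{-\beta_jH_j(\eta\cup\xi)}. \tag{3}$$
They are finite exactly on admissible configurations. For an object $x$ of level at least $j$, let
$$E_j(x,\gamma)=H_j(\gamma_{\ge j}\cup x)-H_j(\gamma_{\ge j}\setminus x),$$
where $\gamma_{\ge j}$ is the restriction of $\gamma$ to $V_{\ge j}$.

**Lemma 1.** *We have $E_j\ge-b$. Moreover,*
$$H_j=\sum_{j\text{-cells }U}H_{j,U}+\sum_{p:\,Q_p\subset V_{>j}}h_p, \tag{4}$$
*where $H_{j,U}$ depends only on the sites of $U\cap V_j$ and on the sites of $V_{>j}$ adjacent to $U$.*

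*Proof.* By (3), the inequality $H_j(\eta\setminus x)\le H_j(\eta\cup x)+b$ passes from $j$ to $j+1$.

Each $Q_p$ meets at most one $j$-cell, which gives (4) for $j=0$. If (4) holds for $j$, the sum in (3) factorizes. It leaves one term for each $j$-cell, depending only on the sites adjacent to that cell. For a $(j+1)$-cell $U$, define $H_{j+1,U}$ by collecting the terms of the $j$-cells inside $U$ and the remaining $h_p$ for which $Q_p$ meets $U$. □

Fix $J\ge0$ and an admissible configuration $\eta$ on $V_{>J}$. Let $\pi$ be the law of the configuration which equals $\eta$ on $V_{>J}$ and whose levels $j=J,\dots,0$ are drawn successively from
$$\pi_j(\xi\mid\gamma_{>j})=\exp\{-\beta_j[H_j(\gamma_{>j}\cup\xi)-H_{j+1}(\gamma_{>j})]\}. \tag{5}$$
By (4), $\pi_j$ is a product of laws $\pi_{j,U}$ over the $j$-cells.

**Theorem 1.** *For every energy (1) and every admissible $\eta$,*
$$\mathbb E_\pi H\le\min H+A|V|\left(2(\Delta+1)^22^{-J}+\frac{(J+1)\log(q+1)}{\beta}\right).$$

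*Proof.* By (5), the quantity $\beta_j\,\mathbb E_\pi[H_j(\gamma_{\ge j})-H_{j+1}(\gamma_{>j})]$ is the mean entropy of $\pi_j$. It is therefore at most $|V_j|\log(q+1)$. Summing over $j$ and using (D1), we get
$$\mathbb E_\pi H\le H_{J+1}(\eta)+A|V|(J+1)\log(q+1)/\beta .$$

Keeping a single term in each sum (3) gives $H_{J+1}(\eta)\le H(\gamma')$ for every $\gamma'$ that equals $\eta$ on $V_{>J}$. We construct $\gamma'$ from a minimizer by deleting all objects in $V_{>J}$ or adjacent to it, and then inserting $\eta$.

On each $Q_p$, the configuration $\gamma'$ is contained either in $\eta$ or in the minimizer, so $\gamma'$ is admissible. At most $(\Delta+1)^2|V_{>J}|$ terms have changed, each by at most $2$. Finally, $|V_{>J}|\le A2^{-J}|V|$. □

## 4 Doubling the temperature with a birth map

An *ideal step of order $j$* at $(x,z)$, for $x$ of level at least $j$, makes $x$ present with probability $g(ze^{-\beta_jE_j(x,\gamma)})$. Only order $0$ is directly available. We build the other orders from it.

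For a parameter $\Lambda\ge1$, put
$$s_j=\lceil A\Delta2^{(d-1)j}\rceil,\quad \alpha_j=(2qe^{\beta_jb})^{-s_j},\quad W_j=\frac{s_j+1}{\alpha_j},\quad N_j=\Big\lceil\frac{\Lambda}{\alpha_j}\Big\rceil. \tag{6}$$

We define random sequences of steps $P_j(x,z)$ recursively. The sequence $P_0(x,z)$ is the single step $(x,z)$.

Given $P_j$, a *scan* of a set $S\subset V_j$ visits the sites $p\in S$ in a fixed order. At each site it draws a uniform mark $m$ and runs $P_j((p,m),1)$.

For $x$ of level greater than $j$, let $S(x)$ be the set of sites of level $j$ in the $j$-cells adjacent to the site of $x$. By (D2), $|S(x)|\le s_j$. The sequence $P_{j+1}(x,z)$ is the following.

- Draw one standard Cauchy variable $\chi$ and set $z'=(z\chi)^2$.
- Repeat $N_j$ times: scan $S(x)$, then run $P_j(x,z')$.

All draws are independent. The same $z'$ is used in all $N_j$ repetitions. The definition does not involve $H$.

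**Theorem 2.** *Let $x$ have level at least $j$, and let $z>0$.*

*1) The sequence $P_j(x,z)$ has at most $\prod_{i<j}2\Lambda W_i$ steps. It acts only on $x$ and on the $(j-1)$-cells adjacent to its site.*

*2) From any admissible $\gamma$, it leaves $x$ present with a probability that differs from $g(ze^{-\beta_jE_j(x,\gamma)})$ by at most*
$$e_j=(j+1)e^{-\Lambda}\prod_{i<j}W_i .$$
*This remains true if the steps are replaced by their imitations (2).*

*Proof.* The first assertion follows by induction, since $N_j(s_j+1)\le2\Lambda W_j$. The second holds for $j=0$. Assume it for $j$, and condition on $\chi$.

During $P_{j+1}(x,z)$, the only variables of level at least $j$ that change are the configuration $\xi$ on $S=S(x)$ and the indicator $\iota$ of $x$. Let $R$ be the Markov kernel on admissible pairs $(\xi,\iota)$ given by one repetition, with each call to $P_j$ replaced by an ideal step of order $j$. These ideal steps are heat-bath updates for the law
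$$\mu(\xi,\iota)\ \propto\ (z')^{\iota}\,e^{-\beta_jH_j},$$
so $R$ preserves $\mu$.

*Contraction.* At each site of $S$, the scan selects the object present there, if there is one, with probability $1/q$. By Lemma 1, the selected object is then absent with probability at least $(1+e^{\beta_jb})^{-1}$. So the ideal scan empties $S$ with probability at least $\alpha_j$, from every state.

On that event, the law of $\iota$ after the last step does not depend on the initial state. Hence $R$ contracts distances by the factor $1-\alpha_j$, whatever the value of $z'$.

*Accumulated error.* Conditionally on the entire past, each actual call to $P_j$ is within $e_j$ of the ideal step. Let $\nu_k$ be the actual law of $(\xi,\iota)$ after $k$ repetitions. Then
$$\|\nu_{k+1}-\mu\|\le(1-\alpha_j)\|\nu_k-\mu\|+(s_j+1)e_j .$$
Consequently $\|\nu_{N_j}-\mu\|\le e^{-\Lambda}+W_je_j\le e_{j+1}$.

*The marginal of $x$.* By (4), the $j$-cells not adjacent to $x$ contribute the same factor to (3) whether or not $x$ is present. Summing $\mu$ over $\xi$ therefore gives
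$$\frac{\mu(\iota=1)}{\mu(\iota=0)}=z'e^{-\beta_jE_{j+1}(x,\gamma)}=\chi^2u^2,\qquad u=ze^{-\beta_{j+1}E_{j+1}(x,\gamma)} .$$
If $\gamma_{>j}\cup x$ is not admissible, this holds with $u=0$.

It remains to average over $\chi$. For $u\ge0$,
$$\mathbb E\,g(\chi^2u^2)=1-\frac1\pi\int_{\mathbb R}\frac{dt}{(1+t^2)(1+u^2t^2)}=1-\frac1{1+u}=g(u). \tag{7}$$
This is the probability in the ideal step of order $j+1$. □

## 5 Approximation process

### 5.1 The birth map

The complete map has stages $j=J,J-1,\dots,0$. In stage $j$ we scan $U\cap V_j$ exactly $N_j$ times, in every $j$-cell $U$, using independent randomness in different cells. Sites of level greater than $J$ are never touched.

By Theorem 2, the steps issued for $U$ stay in $U$. Distinct $j$-cells are not adjacent, so their $k$-th steps together form one sweep.

We can now state the main result. Put $\kappa=2$ if $d=2$, and $\kappa=1$ if $d\ge3$.

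**Main theorem.** *Let $V$ have degrees at most $\Delta$ and satisfy (D1)–(D2), and let $0<\varepsilon\le1/4$. One can choose $J,\beta,\Lambda$, depending only on $\varepsilon,q,d,A,\Delta$, so that the map above has $N$ sweeps, with*
$$\log N\le C\,\varepsilon^{-(d-1)}\log^{\kappa}(1/\varepsilon)\,\log(q+1), \tag{8}$$
*and so that, for every energy (1) and every admissible initial configuration,*
$$\mathbb E\,H(\gamma_N)\le\min H+\varepsilon|V| .$$
*The same holds for the continuous-time dynamics of Section 2.3, with a total time that satisfies (8).*

*Proof.* Let $J$ be the least integer with $2(\Delta+1)^2A2^{-J}\le\varepsilon/4$. Put
$$\beta=\frac{4A(J+1)\log(q+1)}{\varepsilon},\qquad W=\prod_{j=0}^JW_j,\qquad \Lambda=\log\frac{4A2^{dJ}(J+2)W}{\varepsilon}.$$
Take for $\eta$ the initial configuration on $V_{>J}$. Theorem 1 gives $\mathbb E_\pi H\le\min H+\varepsilon|V|/2$.

Consider stage $j$ in a cell $U$, conditionally on the preceding stages. The ideal scan preserves $\pi_{j,U}$ and contracts distances by the factor $1-\alpha_j$. As in Theorem 2, the law on $U\cap V_j$ at the end of the stage is within
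$$e_{j+1}\le(J+2)We^{-\Lambda}$$
of $\pi_{j,U}$. Different cells are conditionally independent, and later stages do not modify level $j$.

A $J$-cell contains at most $A2^{dJ}$ non-empty sets of the form $U\cap V_j$. The final law on each $J$-cell is therefore within $\varepsilon/4$ of the corresponding marginal of $\pi$.

Each $h_p$ depends on $\eta$ and on at most one $J$-cell, and $|h_p|\le1$ on admissible configurations. Hence
$$\mathbb EH(\gamma_N)\le\mathbb E_\pi H+\varepsilon|V|/2\le\min H+\varepsilon|V| .$$

By Theorem 2, $N\le(J+1)(2\Lambda)^{J+1}W$. From (6),
$$\log W\le C\,2^{(d-1)J}\log(2q)+C\beta\sum_{j=0}^J2^{(d-2)j}.$$
Since $2^J\le C/\varepsilon$, this is bounded by the right-hand side of (8). So is $(J+1)\log(2\Lambda)$.

In continuous time, (2) multiplies the duration by $\Lambda e^{\beta b}$, which preserves (8). □

**Remark.** For $d=2$ the proof gives $\log N\le C\beta\log\beta$. This relation between time and temperature involves neither the image nor its size.

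**Corollary.** *There is one infinite birth map, together with a deterministic sequence of temperatures, such that for every energy (1), every admissible initial configuration and every $n\ge16$,*
$$\frac{\mathbb EH(\gamma_n)-\min H}{|V|}\le C\left(\frac{(\log\log n)^\kappa\log(q+1)}{\log n}\right)^{1/(d-1)} .$$

*Proof.* Divide time into periods $k=2,3,\dots$. Period $k$ has $2^k$ slots, each of the length allowed by (8) for $\varepsilon=2^{-k}$. Run the corresponding map in one uniformly chosen slot, and leave the other slots empty.

A given time $n$ in period $k\ge3$ falls in the active slot with probability $2^{-k}$. Otherwise $\gamma_n$ is the output of run $k$ or of run $k-1$. The expected excess per site is thus at most $C2^{-k}$, and this bound is trivial for $k=2$. Since $\log n\le C2^{k(d-1)}k^\kappa\log(q+1)$, the result follows. □

### 5.2 A time-homogeneous process

The time-dependent map can be replaced by two static maps if objects are born and die gradually.

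Let $q=1$ and let $H$ be finite. Give each site an *opacity* $y_p\in\{0,1/K,\dots,1\}$. Let $\widehat H(y)$ be the expected energy of the configuration which contains each site $p$ independently with probability $y_p$. The function $\widehat H$ has the same locality as $H$, and $\min\widehat H=\min H$.

A site $p$ of level $j\le J$ carries a Poisson clock of rate $r_j\le1$. At each ring it proposes $y_p\pm1/K$, with a uniform sign. A proposal outside $[0,1]$ is ignored. Any other proposal $y'$ is accepted with probability
$$g\big(e^{-\beta_j(\widehat H(y')-\widehat H(y))}\big).$$
Sites of level greater than $J$ do not move.

**Theorem 3.** *Let $V$ be as in the Main theorem and let $0<\varepsilon\le1/4$. There are $J,\beta,K,r_0,\dots,r_J$, depending only on $\varepsilon,d,A,\Delta$, such that for every finite energy (1) with $q=1$ and every initial state,*
$$\mathbb E\,\widehat H(y_t)\le\min H+\varepsilon|V|\qquad\text{for all }t\ge\exp\big(C\varepsilon^{-(d-1)}\log^4(1/\varepsilon)\big).$$

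The proof is in Appendix A. Rounding the opacities independently gives an ordinary configuration with the same expected energy.

## 6 Comparison with cooling and with other algorithms

Fix $z>0$ and a continuous function $\varphi$ with $\frac12\min(1,e^{-u})\le\varphi(u)\le1$. In the *homogeneous dynamics* with schedule $\beta(t)\ge0$, an object $x$ is born at an empty site, and dies, at the respective rates
$$\frac zq\,\varphi(u)\qquad\text{and}\qquad\varphi(u)e^{u},\qquad u=\beta(t)E(x,\gamma).$$
The choice $\varphi=1$ gives the rates of [1]. Metropolis and Barker rates are also included.

**Theorem 4.** *Consider images in dimension $d\ge2$ with $\rho=2$, and the homogeneous dynamics started from $\emptyset$. There are $c,\varepsilon_0>0$, depending only on $d$ and $z$, such that the following holds for $\varepsilon\le\varepsilon_0$.*

*1) If $q\ge\varepsilon^{-2d-3}$, there are finite energies (1) on arbitrarily large cubes such that, for every non-decreasing schedule,*
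$$\mathbb EH(\gamma_t)\ge\min H+2\varepsilon|V|\qquad\text{for all }t\le\exp\big(c\,\varepsilon^{-d}\log(1/\varepsilon)\big).$$

*2) If $q=1$, then for every constant schedule there are finite energies (1) on arbitrarily large cubes such that the same inequality holds for all $t\le\exp(c\,\varepsilon^{-d})$.*

The proof is in Appendix B. In the plane, with $q=\lceil\varepsilon^{-7}\rceil$, the logarithm of the worst-case time is thus at most $C\varepsilon^{-1}\log^3(1/\varepsilon)$ with the birth map, and at least $c\,\varepsilon^{-2}\log(1/\varepsilon)$ with monotone cooling.

For arbitrary algorithms we use the Gap Exponential Time Hypothesis [17, 18], in its randomized form with bounded occurrences.

**(Gap-ETH)** *There are constants $k_0,\eta_0,c_0>0$ with the following property. Consider 3-CNF formulas with at most $L$ variables and $L$ clauses, each variable occurring in at most $k_0$ clauses. No bounded-error algorithm running in time $O(2^{c_0L})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\eta_0L$ clauses.*

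**Theorem 5.** *Assume Gap-ETH. There is $c>0$ such that no randomized algorithm with running time $2^{c/\varepsilon}|V|^{O(1)}$ achieves $\mathbb EH(\gamma)\le\min H+\varepsilon|V|$ for all $\varepsilon$ and all energies (1) on planar images with $q=1$, $\rho=3$ and $h_p\in\{0,1\}$.*

The proof is in Appendix C.

## 7 Application to object detection from numerical images

### 7.1 Model

In the implemented model of [1], a disc of radius $r$ may be centered at each pixel. The energy is the sum of a data term in $[-\alpha,\alpha]$ for each disc and an overlap penalty in $[0,1]$ for each pair of centers at distance less than $2r$.

After division by a constant depending on $\alpha$ and $r$, this energy has the form (1), with $q=1$ and $\rho=\lceil4r\rceil$. The Main theorem and Theorem 3 therefore apply to every image.

Objects may also carry continuous attributes in $[0,1]^m$, such as a sub-pixel position, a radius or an orientation. Suppose the terms $h_p$ are finite and uniformly Lipschitz in these attributes. Restricting the attributes to a grid with $q=O(\varepsilon^{-m})$ points raises the minimum by at most $\varepsilon|V|$. Starting from $\emptyset$, we obtain error $2\varepsilon$ per pixel in $\exp O(\varepsilon^{-1}\log^3(1/\varepsilon))$ sweeps.

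### 7.2 Algorithm

- **Levels.** Assign to each pixel the dyadic level of Section 2.1.
- **Birth map.** Generate the sweeps of Section 5.1. Each cell needs a recursion stack of depth at most $J+1$, whose content does not depend on the image.
- **Main program.** For each step $(x,z)$, add $x$ and kill it with probability $a/(z+a)$, where $a=e^{\beta E(x,\gamma)}$.

The image enters only through the local differences $E(x,\gamma)$. There are at most $N|V|$ steps, so their number is linear in the image size for fixed $\varepsilon$.

## 8 Conclusion

Single-object birth-and-death steps, driven by a map that ignores the data, minimize every bounded finite-range planar energy to accuracy $\varepsilon$ per pixel. Up to logarithmic factors in the exponent, their cost matches that of dynamic programming, and it is optimal under Gap-ETH. Monotone cooling of the homogeneous dynamics loses a full power of $1/\varepsilon$ in the exponent when the set of marks is polynomially large.

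These are worst-case results with large constants, and we make no claim about practical running times. Two questions remain open. The first is whether the factor $\log^2(1/\varepsilon)$ is necessary for a birth map. The second is whether a homogeneous dynamics with reheating can reach the same exponent.

## Appendix A. Proof of Theorem 3

**The target law.** Take $J$ as in the Main theorem and $\beta=C\varepsilon^{-1}\log^2(1/\varepsilon)$. Define $H_j$ by (3), starting from $H_0=\widehat H$ and replacing the sum by the *average* over the grid of opacities on $V_j$. These functions are defined for all opacities in $[0,1]$ on $V_{\ge j}$, and (4) still holds. Let $\pi_j\propto e^{-\beta_jH_j}$ and $\pi$ be the corresponding laws.

For $p$ of level greater than $j$,
$$\partial_pH_{j+1}=\mathbb E_{\pi_j}\partial_pH_j,\qquad \partial_p^2H_{j+1}=\mathbb E_{\pi_j}\partial_p^2H_j-\beta_j\operatorname{Var}_{\pi_j}(\partial_pH_j).$$
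The function $\widehat H$ is affine in $y_p$, with slope at most $b$ in absolute value. Thus, for $p$ of level at least $j$,
$$\partial_pH_j=\mathbb E_{\pi}[\partial_p\widehat H\mid y_{\ge j}],\qquad|\partial_pH_j|\le b,\qquad|\partial_p^2H_j|\le2b^2\beta. \tag{9}$$

Relative entropy with respect to the uniform law is non-negative, so $\mathbb E_{\pi_j}H_j\le H_{j+1}$. In each coordinate, a fraction at least $1/(2\beta)$ of the grid lies within $1/\beta$ of any given grid point. Hence
$$H_{j+1}(\eta)\le\min_\xi H_j(\eta,\xi)+b|V_j|/\beta+|V_j|\log(2\beta)/\beta_j .$$
Summing over $j$, we obtain
$$\mathbb E_\pi\widehat H\le\min H+b|V_{>J}|+\frac{b+A(J+1)\log(2\beta)}{\beta}|V|\le\min H+\frac\varepsilon2|V|. \tag{10}$$

**Parameters.** Let $\Omega=\lceil\exp(C_1\beta2^{(d-2)J})\rceil$ with $C_1$ large. Then $\Omega$ exceeds each of the following: the size of every $J$-cell, $C\beta^2$, $4(J+1)/\varepsilon$, and $e^{\beta_jb|U\cap V_j|}$ for every $j$-cell $U$ with $j\le J$. Put
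$$K=\Omega^{5J+6},\qquad N=K^2\Omega^4,\qquad r_0=1,\qquad t_j=\frac N{r_j},\qquad r_{j+1}=\frac1{K^2t_j}.$$
For large $C_1$ we also have $\log K\le\Omega$. Set $t_{-1}=0$, $\epsilon_{-1}=0$ and $\epsilon_j=\Omega^5(\epsilon_{j-1}+1/K)$.

**Claim.** *Let $U$ be a $j$-cell with $j\le J$, and stop all clocks outside $U$. From every initial state and at every time $t\ge t_j$, the law on $U$ is within $\epsilon_j$ of the law obtained by drawing its levels from $\pi_j,\dots,\pi_0$.*

We argue by induction on $j$. By the Markov property we may take $t=t_j$. Let $S=U\cap V_j$ and $s=|S|\le\Omega$. If $S$ is empty, then $U$ is a $(j-1)$-cell and the claim is known.

Otherwise, compare the evolution on $S$ with the *ideal process*, which uses $H_j$ instead of $\widehat H$ in its acceptance probabilities.

*The ideal process mixes.* It is reversible for $\pi_{j,U}$, whose probabilities differ from one another by a factor at most $\Omega$. Its allowed jumps have rates at least $r_j/8$. Comparison of Dirichlet forms with independent random walks on $K+1$ points gives a spectral gap at least $c\,r_j/(K^2\Omega)$.

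Also $\log(1/\min\pi_{j,U})\le3\Omega^2$. At time $t_j$ the ideal process is therefore within $\exp(3\Omega^2-c\Omega^3)\le1/K$ of equilibrium.

*The two processes are close.* Give them the same ring times, sites and signs on $S$. Call a ring *early* if it occurs less than $t_{j-1}$ after the previous ring on $S$, or after time $0$. The expected number of rings is $sN$. The expected number of early rings is at most $2sN\Omega/K^2$.

Let a ring propose an increment $h=\pm1/K$ at $p$, and condition on the ring data and the earlier decisions on $S$. Since $g(e^{-u})=\frac12-\frac u4+O(u^2)$, formula (9) shows that the actual and ideal acceptance probabilities are, respectively,
$$\frac12-\frac{\beta_jh}4\,\mathbb E[\partial_p\widehat H]+O\Big(\frac{\beta^2}{K^2}\Big)\qquad\text{and}\qquad\frac12-\frac{\beta_jh}4\,\partial_pH_j+O\Big(\frac{\beta^2}{K^2}\Big).$$
Both lie in $[1/4,3/4]$, and they always differ by at most $C\beta/K$.

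If the ring is not early, the $(j-1)$-cells have evolved with a fixed boundary for time at least $t_{j-1}$. The induction hypothesis and (9) then give $|\mathbb E[\partial_p\widehat H]-\partial_pH_j|\le C\epsilon_{j-1}$.

The relative entropy of two Bernoulli laws with parameters in $[1/4,3/4]$ is at most six times their squared difference. By the chain rule, the relative entropy between the two trajectories on $S$ is at most
$$C\,sN\,\frac{\beta^2}{K^2}\Big(\epsilon_{j-1}^2+\frac{\beta^2+2\Omega}{K^2}\Big)\le\Omega^6\Big(\epsilon_{j-1}^2+\frac{3\Omega}{K^2}\Big).$$
By Pinsker's inequality, their distance is at most $\Omega^4(\epsilon_{j-1}+1/K)$.

*The lower levels.* Except with probability $\Omega/K^2$, no clock of $S$ rings during the last $t_{j-1}$ units of time. On that event, the at most $\Omega$ lower cells are conditionally independent, and each is within $\epsilon_{j-1}$ of its target. All these errors add up to at most $\epsilon_j$, which proves the claim.

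Sites outside the $J$-cells do not move, so the claim for $j=J$ applies to the actual process. We have $\epsilon_J\le(J+1)\Omega^{5J+5}/K\le\varepsilon/4$. Together with (10), this gives the energy bound, as in the Main theorem. Finally,
$$\log t_J\le(J+1)\log(K^2N)\le CJ^2\log\Omega\le C\varepsilon^{-(d-1)}\log^4(1/\varepsilon).\qquad\square$$

## Appendix B. Proof of Theorem 4

In this appendix constants may also depend on $z$.

**The energy.** For small $\theta>0$, let $V$ be a cube of side $L=\lceil2/\theta\rceil$. Larger cubes are obtained by tiling with non-interacting copies.

Call one mark *special*, and let $S(\gamma)$ be the set of sites that carry it. With $\partial S$ denoting the edge boundary in $\mathbb Z^d$, put
$$H(\gamma)=\frac{|\partial S|}{2d}-\theta|S| .$$
This has the form (1), and $\min H\le L^{d-1}-\theta L^d\le-\theta L^d/2$.

Let $k=\lfloor(2\theta)^{-d}\rfloor$. The isoperimetric inequality $|\partial S|\ge2d|S|^{1-1/d}$ gives
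$$H\ge\tfrac12|S|^{1-1/d}\qquad\text{whenever }|S|\le k. \tag{11}$$
Consequently,
$$\mathbb P(|S_t|\le k)\ge\tfrac12\quad\Longrightarrow\quad\mathbb EH(\gamma_t)\ge\min H+\theta L^d/4. \tag{12}$$

**Lemma 2.** *Suppose that $S=\emptyset$ at some time, after which the schedule is non-decreasing and exceeds $a>0$. The probability that $|S|$ exceeds $k$ during the next $t$ units of time is at most*
$$t\,zL^d\exp\big(C_0\theta^{-d}-c_1a\,\theta^{1-d}\big).$$

*Proof.* We use an $L^p$ norm with a moving exponent, in the spirit of [4].

Merge the non-special marks into a single state, and suppress special births when $|S|=k$. At constant $\beta$, the resulting chain is reversible for $\lambda e^{-\beta H}$. Here $\lambda$ is the probability measure on $\{|S|\le k\}$ proportional to the product of the site weights $1$, $z(1-1/q)$ and $z/q$. The initial state has energy $0$ and $\lambda$-probability at least $e^{-C_0\theta^{-d}}$.

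Let $f$ be the density of the current law with respect to $\lambda$, and put
$$\Phi=\|fe^{aH}\|_{L^p(\lambda)},\qquad p=\frac{\beta}{\beta-a}.$$
Since $pa=(p-1)\beta$, we have $\Phi^p=\sum\lambda e^{-\beta H}(fe^{\beta H})^p$. By Jensen's inequality, $\Phi$ does not increase while $\beta$ is constant. When $\beta$ jumps upward, $p$ decreases, and again $\Phi$ does not increase.

For step schedules we conclude that, at all times,
$$\mathbb Ee^{aH}\le\Phi\le e^{C_0\theta^{-d}} .$$
The bound on $\mathbb Ee^{aH}$ extends to general schedules by approximation, because the state space is finite.

By (11), $\mathbb P(|S|=k)\le\exp(C_0\theta^{-d}-c_1a\theta^{1-d})$ at all times. The original and modified chains agree until a birth is suppressed. This happens at rate at most $zL^d$, and only when $|S|=k$. □

**Proof of 1).** Take $\theta=8\varepsilon$, $a=\theta^{-1}\log(1/\varepsilon)$ and $\tau=\varepsilon^{-d-2}$. Let $t_*$ be the minimum of $t$ and $\inf\{s:\beta(s)>a\}$. We show that $S_{t_*}=\emptyset$ with probability $1-O(\varepsilon)$.

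A special birth occurs in $[\max(0,t_*-\tau),t_*]$ with probability at most $zL^d\tau/q=O(\varepsilon)$. We may therefore suppress special births in this interval. This settles the case $t_*\le\tau$.

Suppose $t_*>\tau$. The lexicographically last site of a non-empty $S$ has at least $d$ nearest neighbors outside $S$, so its object has $E\ge-\theta$. Before time $t_*$, that object dies at rate at least $\frac12e^{-a\theta}=\varepsilon/2$.

At most $L^d$ special deaths occur in the interval, and $S$ only decreases there. Thus
$$\frac{\varepsilon\tau}2\,\mathbb P(S_{t_*}\ne\emptyset)\le L^d,$$
and this probability is $O(\varepsilon)$.

If $t_*<t$, apply Lemma 2 from time $t_*$. Its bound is at most $1/4$ for $t\le\exp(c\,\varepsilon^{-d}\log(1/\varepsilon))$ and small $\varepsilon$. Now (12) gives the result.

**Proof of 2).** Take $C_2=(C_0+1)/c_1$, $\theta=8(1+ze^{C_2})\varepsilon$ and $a=C_2/\theta$.

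If $\beta>a$, Lemma 2 applies from time $0$, and (12) gives the result for $t\le\exp(c\,\varepsilon^{-d})$.

If $\beta\le a$, use instead the energy $H(\gamma)=-\theta|\gamma|$. Each site is then a two-state chain started empty. At all times it is empty with at least its equilibrium probability, which is at least $(1+ze^{C_2})^{-1}$. The expected excess per site is therefore at least $8\varepsilon$. □

## Appendix C. Proof of Theorem 5

Given a formula, take an image of $L\times2L$ pixels. Let $u_{ij}$ and $w_{ij}$ be the occupation variables of the pixels $(i,2j-1)$ and $(i,2j)$. The index $i$ refers to a variable and $j$ to a clause. Put $w_{0j}=0$ if clause $j$ exists, and $w_{0j}=1$ otherwise.

The pair $(i,j)$ contributes energy $0$ if the following conditions hold, and energy $1$ otherwise:

- $u_{ij}=u_{i,j-1}$, if $j>1$;
- $w_{ij}=1$ exactly when $w_{i-1,j}=1$ or the value $u_{ij}$ of variable $i$ satisfies clause $j$;
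- $w_{ij}=1$, if $i=L$.

If the formula is satisfiable, then $\min H=0$.

Conversely, take a configuration of energy $e$ and assign the value $u_{i1}$ to variable $i$. A clause is satisfied if its column and the rows of its variables contain no violation. So at most $(k_0+1)e$ clauses are violated. In the second case of Gap-ETH, this gives
$$\min H\ge e_*:=\frac{\eta_0L}{k_0+1}.$$

Run the supposed algorithm with $\varepsilon=e_*/(8L^2)$, so that $\varepsilon|V|=e_*/4$, and accept if $H(\gamma)<e_*$. By Markov's inequality, satisfiable formulas are accepted with probability at least $3/4$. Formulas of the second kind are never accepted. The running time is $2^{8c(k_0+1)L/\eta_0}L^{O(1)}$, which contradicts Gap-ETH when $c$ is small. □
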